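# Replicable Item Pricing for Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi showed that a $(1/2-\epsilon)$-competitive price for one item can be learned replicably from $\mathrm{poly}(\log^*|\mathcal X|)$ samples, where $\mathcal X$ is the set of possible values. We extend their theorem to combinatorial auctions with $m$ items and XOS buyers, with no loss in the competitive ratio. Our algorithm outputs one fixed price per item. Its sample complexity is polynomial in $m$ and $\log^*|\mathcal X|$, and independent of the number of buyers. If the seller may announce a lottery over prices, then $\tilde O(m/(\epsilon^2\rho^2))$ samples suffice for $\rho$-replicability, plus a domain term that does not involve $\epsilon$. We also prove that $\Omega(m/(\epsilon^2\rho^2))$ samples are necessary in both models.

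## 1 Introduction

A conclusion drawn from data is easier to trust when a second team, using data of its own, reaches the same conclusion. Impagliazzo et al. [ILPS22] (STOC'22) made this a requirement on algorithms. An algorithm $\mathcal A$ with internal randomness $r$ is *$\rho$-replicable* if, for independent samples $S_1,S_2$ from any input distribution,

$$\Pr_{S_1,S_2,r}[\mathcal A(S_1;r)=\mathcal A(S_2;r)]\ge 1-\rho .$$

This requirement suits a seller who derives prices from market data, because an auditor can recompute the prices from fresh data.

Banihashem et al. [BBE⁺25] (NeurIPS'25) introduced *Replicable Online Pricing (ROP)* to study this question for prophet inequalities. One item is offered to $N$ buyers whose independent values lie in a finite set $\mathcal X$. Their main theorem gives a $\rho$-replicable algorithm that outputs a $(1/2-\epsilon)$-competitive price, together with a tie-breaking coin, with probability $1-\beta$. The algorithm estimates the median of the largest value, following Samuel-Cahn [SC84]. This step takes $\tilde O(\epsilon^{-4}\rho^{-2}\log^2(1/\beta)(\log^*|\mathcal X|)^3)$ samples. They also prove that a dependence on $\log^*|\mathcal X|$ is unavoidable, and they ask about other pricing problems.

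We consider the standard extension to several items. The seller posts a price for each of $m$ items, and each arriving buyer takes her favorite remaining bundle. For XOS valuations, which include all monotone submodular valuations, Feldman et al. [FGL15] (SODA'15) obtain the optimal ratio $1/2$ when the distributions are known. Dütting et al. [DKL⁺24] (FOCS'24) obtain $1/2-\epsilon$ from samples, without replicability, using prices at which every item sells with probability about $1/2$.

These prices cannot be found by estimating $m$ separate medians, since changing one price moves demand between items. Treating the task as a choice among finitely many price vectors gives a bound polynomial in $\log|\mathcal X|$ rather than $\log^*|\mathcal X|$.

### 1.1 Our contribution

Our bounds depend on the domain only through $I(M)$, the sample complexity of the replicable interior point problem on $M$ points with constant parameters (Section 2). Throughout, we set

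$$I=I\big((3^m|\mathcal X|^2)^m\big).$$

Known results give $I=\tilde O((\log^*|\mathcal X|+\log^*m)^2)$, where $\tilde O(f)$ means $f\cdot\mathrm{polylog}(f)$.

**Theorem 1.** *Consider $m$ items and any number of independent XOS buyers whose bundle values lie in a known finite set $\mathcal X$. For all $\epsilon,\rho,\beta\in(0,1/2)$, there is a $\rho$-replicable algorithm that outputs one price per item and a randomized tie-breaking rule. With probability at least $1-\beta$, the output is $(1/2-\epsilon)$-competitive. The number of samples per buyer is*

$$\tilde O\left(m^8\Big(\frac I\epsilon+\frac1{\epsilon^2}\Big)\Big(\frac1{\rho^2}+\log\frac1\beta\Big)\right).$$

The case $m=1$ is exactly the ROP problem, so this contains the main theorem of [BBE⁺25]. In that case it also lowers the exponent of $1/\epsilon$ from four to two. To our knowledge, Theorem 1 is the first replicable pricing result for combinatorial auctions.

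The proof has three parts.

1. We show that on any valuation profile, the set of sold items is determined, for all prices at once, by $m^{O(m)}$ of the buyers. This removes the dependence on $N$.
2. If a good price vector were known, we could move it one coordinate at a time to a good vector whose coordinates are outputs of an interior point algorithm. The procedure needs only the position of the current vector relative to the hyperplanes arising in the sample.
3. We try every such position. This produces a list of size $\exp(\tilde O(m^3))$ that usually contains one particular good solution, and we replicably select a frequent entry of these lists.

The exponent of $m$ drops to one if the output may be a lottery over price vectors. The whole lottery must still be replicated, and it must be competitive with high probability.

**Theorem 2.** *In the setting of Theorem 1, there is a $\rho$-replicable algorithm that outputs a $(1/2-\epsilon)$-competitive price lottery with probability at least $1-\beta$ and has sample complexity*

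$$O\left(\frac{m}{\epsilon^2\rho^2}\log\frac m{\epsilon\beta}\right)+\tilde O\left(I\cdot\Big(\frac1{\rho^2}+\log\frac1\beta\Big)\right).$$

We complement these algorithms with two lower bounds.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all $\epsilon,\rho\le c$ and $\beta\le\epsilon$. Consider $\rho$-replicable algorithms whose output is $(1/2-\epsilon)$-competitive with probability at least $1-\beta$.*

*(a) For every $m$, there is a set $\mathcal X$ of size $\mathrm{poly}(m)$ on which they need $\Omega(m/(\epsilon^2\rho^2))$ samples. This holds even for price lotteries and three additive buyers.*

*(b) For $m=1$ and every $M\ge2$, there is a set $\mathcal X$ of size $M+4$ on which they need $\Omega(I(M)/\epsilon)$ samples if the price is fixed.*

Up to logarithmic factors, the first term of Theorem 2 is therefore optimal, and so is the dependence of Theorem 1 on $\epsilon$ and $\rho$. We do not know the optimal exponent of $m$ for fixed prices. As in [BBE⁺25], our results concern samples, and we do not claim polynomial running time.

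**Map of the paper.** Section 2 gives definitions and known tools. The upper bounds are in Section 3 and the lower bounds in Section 4. Section 5 analyzes the selection step. The Appendix discusses related work and proves two standard pricing lemmas in the form we need.

## 2 Preliminaries

**Notation and setting.** Buyers $1,\dots,N$ arrive in this order, with independent valuations $v_i\sim D_i$ on subsets of $[m]$. Each $v_i$ is *XOS*, meaning that it is a maximum of nonnegative additive functions. In particular, it is monotone and subadditive. All values $v_i(S)$ lie in $\mathcal X$, which contains $0$ and has maximum $x_{\max}>0$.

One sample is a *profile* $\omega=(v_1,\dots,v_N)$. We write $\mathrm{OPT}$ for the expected welfare of the best offline allocation, $B=[0,x_{\max}]^m$, and $p(S)=\sum_{j\in S}p_j$.

A *rule* is a vector $\xi\in\mathbb R^m$ with $\langle u,\xi\rangle\ne0$ for all nonzero $u\in\{0,\pm1\}^m$. Under prices $p$ and rule $\xi$, a buyer considers the remaining bundles that maximize $v_i(S)-p(S)$, and takes the one with the smallest $\xi(S)$. Equivalently, she faces the prices $p+t\xi$ for a sufficiently small $t>0$, at which there are no ties. Let $Z_\omega(p,\xi)$ be the set of items sold, and let $q_j(p,\xi)=\Pr_\omega[j\in Z_\omega(p,\xi)]$.

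A *pricing pair* $(p,\kappa)$ consists of prices $p\ge0$ and a distribution $\kappa$ over rules. One rule is drawn before the buyers arrive. For $m=1$, the sign of $\xi$ decides whether the item sells at equality, so these are the pricing pairs of [BBE⁺25]. A *price lottery* is a finitely supported distribution over pairs $(p,\xi)$ with $p\ge0$. Either object is *$\alpha$-competitive* if its expected welfare is at least $\alpha\,\mathrm{OPT}$.

**Definition 1.** *Let $q_j(p,\kappa)=\mathbb E_{\xi\sim\kappa}\,q_j(p,\xi)$. The imbalance of $(p,\kappa)$ is $\max_j|q_j(p,\kappa)-1/2|$. We write $\Phi(p)$ for its minimum over $\kappa$.*

The next two lemmas are versions of results in [FGL15, DKL⁺24]. They are proved in Appendix B.

**Lemma 2.** *There is $w\in\mathbb R^m_{\ge0}$ with $\sum_jw_j=\mathrm{OPT}$ such that every $(p,\xi)$ with $p\ge0$ has expected welfare at least*

$$\sum_j\big[q_j(p,\xi)\,p_j+(1-q_j(p,\xi))(w_j-p_j)^+\big].$$

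*In particular, a pricing pair with imbalance at most $\epsilon$ is $(1/2-\epsilon)$-competitive.*

**Lemma 3.** *There is $p\in B$ with $\Phi(p)=0$.*

**Hyperplanes.** Let $\mathcal H$ consist of the functions $h(x)=\langle u,x\rangle-z$ with nonzero $u\in\{0,\pm1\}^m$ and $z\in\mathcal X-\mathcal X$. Thus $|\mathcal H|\le3^m|\mathcal X|^2$. The *sign of $h$ at $(p,\xi)$* is the sign of $h(p+t\xi)$ for small $t>0$.

We use the standard fact that $k$ affine functions on $\mathbb R^m$ have at most $(2k+1)^m$ sign patterns in $\{-,0,+\}^k$. In particular, there are at most $3^{m^2}$ inequivalent rules.

**Interior point.** An interior point of a distribution on $[M]$ is a point between the minimum and maximum of its support, inclusive. Let $I(M)$ be the least number of samples with which a $1/10$-replicable algorithm finds one with probability at least $9/10$, for every distribution. This function is nondecreasing.

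Cohen et al. [CLN⁺23] give an $(\epsilon',\delta')$-differentially private interior point algorithm with failure probability $\delta'$ that uses $\tilde O(\log^*M\cdot\log^2(1/\delta')/\epsilon')$ points. Bun et al. [BGH⁺23] show that, for a small constant $c'$, any $n$-sample $(c'/\sqrt n,c'/n^2)$-private algorithm with finite range has a $1/10$-replicable implementation with the same output distribution. Together these give $I(M)=\tilde O((\log^*M)^2)$.

**Lemma 4.** *Let $\mathcal A$ attain $I(M)$. Call $r$ good for a distribution $\mu$ if some interior point $y$ of $\mu$ satisfies $\Pr_S[\mathcal A(S;r)=y]\ge1/2$. For every $\mu$, a random $r$ is good with probability at least $1/2$.*

*Proof.* If $r$ is not good, then under $r$ either two runs disagree with probability at least $1/2$, or one run fails with probability at least $1/2$. By Markov's inequality, each case has probability at most $1/5$. $\square$

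**Correlated sampling.** On a finite set, shared randomness can be used to sample from every distribution so that the samples from any $P$ and $P'$ differ with probability at most $2\,\mathrm{TV}(P,P')$ (see [GKM21, BGH⁺23]). The triangle inequality then gives the following.

**Lemma 5.** *Suppose an algorithm with finite range has output distribution $P_S$ on sample $S$. It has an implementation with the same output distributions and the following property. On any input distribution for which some fixed $P$ satisfies $\mathbb E_S\,\mathrm{TV}(P_S,P)\le\rho/4$, two runs disagree with probability at most $\rho$.*

## 3 Replicable Item Pricing Upper Bounds

By Lemma 2, Theorem 1 follows from the next proposition.

**Proposition 6.** *With the sample complexity in Theorem 1, a $\rho$-replicable algorithm can output a pricing pair that has imbalance at most $\epsilon$ with probability at least $1-\beta$.*

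The last step of the algorithm uses the following lemma, which is proved in Section 5.

**Lemma 7.** *Let $\Lambda$ be a random subset of a known finite set, with $|\Lambda|\le K$, and let $f(o)=\Pr[o\in\Lambda]$. There is an algorithm that takes $O(\log^2(2K)/\rho^2+\log(1/\beta))$ independent copies of $\Lambda$ and has the following guarantee. If $\max_of(o)\ge0.9$, then two runs disagree with probability at most $\rho$, and the output satisfies $f(o)\ge1/4$ with probability at least $1-\beta$.*

### 3.1 Structure of the sale

Set $H=4^m(m^2+1)^{m+1}$.

**Lemma 8.** *For every profile $\omega$, there is a set $\mathcal H_\omega\subseteq\mathcal H$ of at most $H$ functions whose signs at $(p,\xi)$ determine $Z_\omega(p,\xi)$.*

*Proof.* The *comparisons* of buyer $i$ are the functions $x\mapsto x(S)-x(S')-v_i(S)+v_i(S')$ for $S\ne S'$. There are at most $4^m$ of them, and their signs determine her choice from any set of remaining items.

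Work at the tie-free prices $x=p+t\xi$, and say that buyer $i$ *wants* $j$ if $v_i(\{j\})>x_j$. By subadditivity, a buyer only buys items that she wants. If she wants a remaining item, then she buys at least one item.

Let $Z_\ell$ be the set sold to the first $\ell$ buyers. For $k\ge-1$, let $Z_\ell^k$ equal $Z_\ell$ if $|Z_\ell|\le k$, and the symbol $\top$ otherwise. We show by induction on $k$ that, for each $\ell$, the value $Z_\ell^k$ is determined by the comparisons of at most $b_k$ buyers who are chosen independently of $x$. Here $b_{-1}=0$ and $b_k=m^2(1+b_{k-1})$. The base case holds because $Z^{-1}_\ell=\top$ always.

For $k\ge0$, let $T_j$ consist of the $\min(m,\ell)$ buyers among the first $\ell$ with the largest values for $\{j\}$. *Mark* item $j$ if one of the following holds:

1. $T_j$ contains $m$ buyers who want $j$.
2. Some $i\in T_j$ wants $j$ and has $Z_{i-1}^{k-1}=\top$.
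3. Some $i\in T_j$ has $Z_{i-1}^{k-1}\ne\top$ and buys $j$.

By induction, the marked set is determined by the comparisons of at most $b_k$ buyers.

Every $j\in Z_\ell$ is marked. Indeed, its purchaser wants it. If she is outside $T_j$, then condition 1 holds. Otherwise condition 2 or 3 holds.

Conversely, suppose that $|Z_\ell|\le k$ and $j\notin Z_\ell$. Condition 1 fails, since $m$ buyers cannot each buy one of the other $m-1$ items. Condition 2 fails, since buyer $i$ would buy something after at least $k$ items had been sold. Condition 3 clearly fails.

So the marked set equals $Z_\ell$ when $|Z_\ell|\le k$, and has more than $k$ elements otherwise. It therefore determines $Z_\ell^k$. Finally, $Z_N^m=Z_\omega(p,\xi)$ and $b_m\le(m^2+1)^{m+1}$. $\square$

By Lemma 8, the events $\{\omega:j\in Z_\omega(p,\xi)\}$ have at most $m(2kH+1)^m$ restrictions to any $k$ profiles. The uniform convergence theorem [VC71] then shows that

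$$n_2=\tilde O(m^2/\epsilon^2)\tag{1}$$

profiles suffice to estimate all $q_j(p,\xi)$ simultaneously to within $\epsilon/4$, with probability at least $0.99$. The same bound follows for all $q_j(p,\kappa)$ by averaging.

For $p\in B$, define

$$C_\omega(p)=\{x\in B:\ \operatorname{sign}h(x)\in\{0,\operatorname{sign}h(p)\}\text{ for all }h\in\mathcal H_\omega\},\qquad d_p(x)=\Pr_\omega[x\notin C_\omega(p)].$$

The set $C_\omega(p)$ is a closed convex polytope containing $p$. Moving to its boundary can create new ties, but a change of rule resolves them as they were resolved at $p$.

**Lemma 9.** *For all $p,x\in B$, we have $\Phi(x)\le\Phi(p)+d_p(x)$.*

*Proof.* Map each rule $\xi$ to $\xi'=(p-x)+t\xi$, which is a rule for small $t>0$. Suppose $x\in C_\omega(p)$, and let $h\in\mathcal H_\omega$ have linear part $u$.

If $h(x)\ne0$, then $h(p)$ has the same sign. If $h(x)=0$, then $\langle u,\xi'\rangle=h(p)+t\langle u,\xi\rangle$. In both cases, $h$ has the same sign at $(x,\xi')$ as at $(p,\xi)$. Hence $Z_\omega(x,\xi')=Z_\omega(p,\xi)$.

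Applying this map to an optimal $\kappa$ for $p$ changes each sale probability by at most $d_p(x)$. $\square$

Let $F_j(p)=\{x\in B:x_{<j}=p_{<j}\}$. For a *batch* $W$ of $s\ge m$ independent profiles, define its *endpoint*

$$a_j(W,p)=\min\{x_j:\ x\in F_j(p),\ x\in C_\omega(p)\text{ for all }\omega\in W\}.$$

**Lemma 10.** *Fix $p\in B$, $j\in[m]$ and $\eta\in(0,1)$. The set $J=\{x_j:x\in F_j(p),\ d_p(x)\le\eta\}$ is an interval, and*

$$\Pr_W[a_j(W,p)\notin J]\le(s+1)^me^{-\eta(s-m)}.$$

*Proof.* Each $C_\omega(p)$ is convex and contains $p$. So if $d_p(x)\le\eta$, the same holds on the whole segment from $p$ to $x$. Thus $J$ is a union of intervals containing $p_j$.

For the second claim we use sample compression [LW86]. Let $x(W)$ be the lexicographically smallest feasible point in the definition of $a_j(W,p)$. Its $j$-th coordinate is $a_j(W,p)$.

The points of $F_j(p)$ that precede $x(W)$ form a convex set, and this set has no point in common with all the sets $C_\omega(p)$ for $\omega\in W$. By Helly's theorem, at most $m+1$ of these sets already have empty intersection. They must include the first set, because all the others contain $p$. Hence $x(W)=x(W')$ for a sub-batch $W'$ of at most $m$ profiles.

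There are at most $(s+1)^m$ choices for the indices of $W'$. Fix one and condition on $W'$. If $d_p(x(W'))>\eta$, the probability that $x(W')$ is feasible for all the other profiles is at most $(1-\eta)^{s-m}$. A union bound finishes the proof. $\square$

### 3.2 Algorithm

Set $M=(3^m|\mathcal X|^2)^m$. An endpoint is attained at a vertex, which is determined by $p_{<j}$ and at most $m$ functions in $\mathcal H$. (The facets of $B$ are also given by functions in $\mathcal H$.) So $a_j(W,p)$ lies in a known set $Y(p_{<j})\subseteq[0,x_{\max}]$ of size at most $M$. We pad this set to size $M$ within $[0,x_{\max}]$ and identify it with $[M]$ in increasing order. Let $\mathcal A$ be an interior point algorithm that uses $I=I(M)$ samples.

Set

$$\eta=\frac{\epsilon}{4m},\qquad G=\lceil\log_2(40m)\rceil,\qquad R=\Big\lceil\log_2\frac{2m}{\min(\rho,\beta)}\Big\rceil .$$

Choose $s=O((m^2/\epsilon)\log(mI/\epsilon))$ so that the bound in Lemma 10 is at most $1/(40mGI)$. Let $\mathcal K$ be the set of distributions that are supported on at most $m+1$ rules, taken up to equivalence, and whose weights are multiples of $1/\lceil4m/\epsilon\rceil$.

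The algorithm first draws independent seeds $r_{j,k}$ for $\mathcal A$, for $j\in[m]$ and $k\in[R]$, from its internal randomness. With these seeds fixed, it generates a list $\Lambda$ as follows.

1. Draw batches $W_{g,1},\dots,W_{g,I}$ for each $g\in[G]$. This uses $n_1=GIs$ profiles. Let $\Lambda_0$ contain only the empty vector.
2. For $j=1,\dots,m$, let $\Lambda_j$ consist of all vectors
$$\Big(y,\ \mathcal A\big(a_j(W_{g,1},p),\dots,a_j(W_{g,I},p);\,r_{j,k}\big)\Big)$$
with $y\in\Lambda_{j-1}$, $g\in[G]$, $k\in[R]$, and $p\in B$ satisfying $p_{<j}=y$. Here $\mathcal A$ runs on the domain $Y(y)$.
3. Draw $n_2$ fresh profiles. Let $\Lambda$ consist of the pairs in $\Lambda_m\times\mathcal K$ whose empirical imbalance on these profiles is at most $3\epsilon/4$.

The algorithm generates independent lists, all with the same seeds, and applies Lemma 7 to them with parameters $\rho/2$ and $\beta/2$.

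### 3.3 Analysis

**Lemma 11.** *Every list lies in a known finite set and has size at most $K$, where $\log K=m^3\,\mathrm{polylog}(mIR/\epsilon)$.*

*Proof.* Each new coordinate lies in the finite set $Y(y)$ given by its prefix $y$, which proves the first claim.

For fixed $y$, the endpoints in step 2 depend on $p$ only through the signs of at most $n_1H$ affine functions. Hence $|\Lambda_j|\le GR(2n_1H+1)^m|\Lambda_{j-1}|$. Also $|\mathcal K|\le(3^{m^2}(\lceil4m/\epsilon\rceil+1))^{m+1}$. The bound follows because $\log H=O(m\log(2m))$. $\square$

**Lemma 12.** *With probability at least $1-\min(\rho,\beta)/2$ over the seeds, some fixed pricing pair belongs to $\Lambda$ with probability at least $0.9$ over the samples.*

*Proof.* We define points $p^0,\dots,p^m\in B$ from the distributions and the seeds, without using the samples. Let $p^0$ be given by Lemma 3.

Given $p^{j-1}$, let $J_j$ be the interval in Lemma 10 for this point and coordinate $j$. Let $\mu_j$ be the distribution of $a_j(W,p^{j-1})$ conditioned on lying in $J_j$. This distribution depends only on the seeds of earlier stages. By Lemma 4, one of $r_{j,1},\dots,r_{j,R}$ is good for $\mu_j$, except with probability $2^{-R}$.

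Take the first good seed and an associated interior point $y_j$. Since $J_j$ is an interval, $y_j\in J_j$. We can therefore choose $p^j\in F_j(p^{j-1})$ with $p^j_j=y_j$ and $d_{p^{j-1}}(p^j)\le\eta$.

The construction succeeds at every stage except with probability $m2^{-R}\le\min(\rho,\beta)/2$. Fix seeds for which it succeeds. Then $p^m=(y_1,\dots,y_m)$, and Lemma 9 gives $\Phi(p^m)\le m\eta=\epsilon/4$.

By Carathéodory's theorem, the value $\Phi(p^m)$ is attained by a distribution on at most $m+1$ rules. Round all but one of its weights down and give the remaining mass to the last rule. This moves mass at most $\epsilon/4$. Thus some $\kappa\in\mathcal K$ gives $(p^m,\kappa)$ imbalance at most $\epsilon/2$.

Now draw the samples. Let $E_j$ be the event that, for some $g$, the algorithm $\mathcal A$ with the chosen seed returns $y_j$ on the endpoints $a_j(W_{g,1},p^{j-1}),\dots,a_j(W_{g,I},p^{j-1})$. All $GI$ endpoints lie in $J_j$ except with probability $1/(40m)$. Conditioned on this, they are independent samples from $\mu_j$. Hence

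$$\Pr[\neg E_j]\le\frac1{40m}+2^{-G}\le\frac1{20m}.$$

If every $E_j$ holds, then induction gives $(y_1,\dots,y_j)\in\Lambda_j$, because $p^{j-1}$ is one of the points tried in step 2. By (1), the pair $(p^m,\kappa)$ passes the test in step 3 except with probability $0.01$. It therefore belongs to $\Lambda$ with probability at least $0.94$. $\square$

*Proof of Proposition 6.* For seeds as in Lemma 12, the hypothesis of Lemma 7 holds. By (1), a pair with imbalance above $\epsilon$ belongs to $\Lambda$ with probability at most $0.01$. So every pair with $f(o)\ge1/4$ has imbalance at most $\epsilon$. Adding the probability of bad seeds, the algorithm is $\rho$-replicable and fails with probability at most $\beta$.

The number of profiles used is

$$(n_1+n_2)\cdot O\big(\log^2(2K)/\rho^2+\log(1/\beta)\big).$$

We have $n_1+n_2=\tilde O(m^2(I/\epsilon+1/\epsilon^2))$, so Lemma 11 gives the stated bound. This also proves Theorem 1. $\square$

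### 3.4 Price lotteries

We use a random walk that tends to raise the price of an item when it sells too often. Training one learner per item on a geometric grid of prices is also the approach of Rubinstein and Singla [RS26]. Our walk reuses one sample in every round, and we show that its entire trajectory can be replicated.

*Proof of Theorem 2.*

**The scale.** Let $V=\max_{i,j}v_i(\{j\})$. Apply Proposition 6, with accuracy $1/20$ and parameters $\rho/2,\beta/2$, to one item and two buyers whose values are independent copies of $V$. This accounts for the second term in the theorem.

If this call succeeds, its price $\tau$ satisfies $\Pr[V\le\tau]^2\ge0.45$ and $2\Pr[V\ge\tau]\ge0.45$. Since $\mathrm{OPT}\ge\mathbb E V$, we obtain

$$\Pr[V>\tau]\le1/3,\qquad\tau\le5\,\mathrm{OPT}.\tag{2}$$

**The walk.** Let $\gamma=\epsilon/50$ and $T=\lceil C\gamma^{-2}\log(m/(\gamma\beta))\rceil$ for a large constant $C$. Fix the rule $\xi_j=2^j$ and omit it from the notation. Let $\hat q$ be the empirical sale probabilities on a fresh sample $S$ of $n=\lceil12mT/\rho^2\rceil$ profiles.

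Each item has an integer height, initially $0$. The price at height $k$ is

$$\pi_0=0,\qquad\pi_k=\tau\min\{1,(\gamma/m)(1+\gamma)^{k-1}\}\quad(k\ge1).$$

Fix a positive integer $L=O(\gamma^{-1}\log(m/\gamma))$ such that $\pi_k=\tau$ for all $k\ge L$. For large $C$ we have $L\le\gamma T$.

In round $t\in[T]$, let $p^t$ be the current prices. Independently for each $j$, set $g_{tj}=1$ with probability $1/4+\hat q_j(p^t)/2$, and set $g_{tj}=-1$ otherwise. Add $g_{tj}$ to the height of $j$, unless this would make the height negative. The output is the uniform lottery over $p^1,\dots,p^T$.

**Replicability.** Fix $\tau$. Let $P_S$ be the distribution of the matrix $(g_{tj})$, and let $P$ be its distribution when $q$ replaces $\hat q$. For Bernoulli parameters $a,b$, the KL divergence is at most $(a-b)^2/(b(1-b))$. The chain rule therefore gives

$$\mathrm{KL}(P\,\|\,P_S)\le\frac43\sum_{t,j}\mathbb E_P\big(q_j(p^t)-\hat q_j(p^t)\big)^2 .$$

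Under $P$, the prices are independent of $S$. So each squared error has expectation at most $1/(4n)$ over $S$. By Pinsker's and Jensen's inequalities,

$$\mathbb E_S\,\mathrm{TV}(P,P_S)\le\sqrt{mT/(6n)}\le\rho/8 .$$

Implementing the walk by Lemma 5 makes the whole algorithm $\rho$-replicable.

**Correctness.** There are at most $(L+1)^m$ possible price vectors. By Hoeffding's inequality, $|\hat q_j-q_j|\le\gamma$ holds for all of them and all $j$, except with probability $\beta/6$. Fix such a sample and assume (2). The conditional mean of $g_{tj}$ is $\bar g_{tj}=\hat q_j(p^t)-1/2$.

We first bound the sale probabilities. By the maximal form of Azuma's inequality, every prefix sum of $g_{tj}-\bar g_{tj}$ has absolute value at most $\gamma T$, for every $j$, except with probability $2me^{-\gamma^2T/2}\le\beta/6$.

At heights at least $L$, an item sells only if $V>\tau$, so $\bar g_{tj}\le0$. Considering the moves after the last visit to height $L$ shows that each final height is at most $L+2\gamma T\le3\gamma T$. The final height is at least $\sum_tg_{tj}$. It follows that $\sum_t\bar g_{tj}\le4\gamma T$, and hence

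$$\frac1T\sum_tq_j(p^t)\le\frac12+5\gamma\quad\text{for every }j.\tag{3}$$

We next bound the revenue. Put $\Pi=\frac1T\sum_{t,j}p^t_j$. Every downward move from a height $k\ge1$ can be matched to a distinct earlier upward move from $k-1$. Since $\pi_k-\pi_{k-1}\le\gamma\pi_k+\gamma\tau/m$, we get

$$\frac1T\sum_{t,j}g_{tj}p^t_j\ge-\gamma\Pi-\gamma\tau .$$

If $\tau>0$, put $x_{tj}=p^t_j/\tau\in[0,1]$. Hoeffding's lemma, applied round by round, gives

$$\mathbb E\exp\Big(\sum_{t,j}\big[\gamma x_{tj}(g_{tj}-\bar g_{tj})-\gamma^2x_{tj}^2/2\big]\Big)\le1 .$$

By Markov's inequality, $\frac1T\sum_{t,j}(g_{tj}-\bar g_{tj})p^t_j\le\gamma\Pi+\gamma\tau$ except with probability $e^{-\gamma^2T}\le\beta/6$. This inequality is trivial if $\tau=0$. Combining these bounds with $|\hat q_j-q_j|\le\gamma$ yields

$$\frac1T\sum_{t,j}\Big(q_j(p^t)-\frac12\Big)p^t_j\ge-3\gamma\Pi-2\gamma\tau.\tag{4}$$

The expected revenue is at most $\mathrm{OPT}$. So (2) and (4) give $(1/2-3\gamma)\Pi\le(1+10\gamma)\mathrm{OPT}$, and thus $\Pi\le3\,\mathrm{OPT}$. By Lemma 2, (3) and (4), the expected welfare of the lottery is at least

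$$\frac1T\sum_{t,j}\Big[(2q_j(p^t)-1)p^t_j+(1-q_j(p^t))w_j\Big]\ge\Big(\frac12-43\gamma\Big)\mathrm{OPT}\ge\Big(\frac12-\epsilon\Big)\mathrm{OPT}.\qquad\square$$

## 4 Replicable Item Pricing Lower Bounds

Both parts of Theorem 3 use a last buyer whose large value is too rare to appear in the sample, a standard obstacle in sample-based pricing (see [DKL⁺24]). For part (a), we show that a competitive lottery must estimate many coin biases. We then bound the boundaries of the regions on which the output is stable, following the isoperimetric view of Hopkins et al. [HIK⁺24].

**Lemma 13.** *Consider an instance whose welfare never exceeds $2m$ and whose last buyer has value zero. Let $\bar n\ge1$, and suppose $\mathcal X$ contains $U=2m\bar n/\epsilon^2$. Suppose an algorithm uses $n\le\bar n$ samples and, on every instance, its output is $(1/2-\epsilon)$-competitive with probability at least $1-\epsilon$. Let $q_j$ be the probability that its output sells item $j$ before the last buyer arrives. Then on the given instance, $\Pr[q_j>1/2+2\epsilon]\le2\epsilon$ for every $j$.*

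*Proof.* Modify the last buyer so that, with probability $\zeta=\epsilon/\bar n$, she has additive value $U$ for item $j$. The distribution of the sample changes by at most $\epsilon$ in total variation.

In the new instance, $\mathrm{OPT}\ge\zeta U=2m/\epsilon$, while the output has welfare at most $2m+(1-q_j)\zeta U$. So an output that is competitive for the new instance satisfies $q_j\le1/2+2\epsilon$. $\square$

*Proof of Theorem 3(a).* Let $\bar n=m/(\epsilon^2\rho^2)$. We may assume that the algorithm uses $n\le\bar n$ samples. Put $\Delta=96\epsilon\le1$, and let $\mathcal X$ consist of all sums of $m$ values from $\{0,1,1+\Delta,U\}$.

For $\theta\in[1/4,3/4]^m$, define three additive buyers. The first values every item at $1$. The second values item $j$ at $1+\Delta$ with probability $\theta_j$ and at $0$ otherwise, independently across items. The third has value zero.

**Consequences of competitiveness.** For a lottery $o$, let $a_j$ be the probability that value $1$ suffices to buy item $j$. Let $b_j$ be the probability that value $1+\Delta$ suffices but value $1$ does not. Then $q_j=a_j+b_j\theta_j$, the welfare is $\sum_j(q_j+\Delta b_j\theta_j)$, and $\mathrm{OPT}=\sum_j(1+\Delta\theta_j)$.

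Write $e_j=q_j-1/2$, and take expectations over the output of the algorithm on instance $\theta$. Lemma 13 gives $\mathbb E\,e_j^+\le3\epsilon$. The expected welfare is at least $(1-\epsilon)(1/2-\epsilon)\mathrm{OPT}\ge\mathrm{OPT}/2-3\epsilon m$, so

$$\sum_j\mathbb E\big[e_j+\Delta\theta_j(b_j-1/2)\big]\ge-3\epsilon m .$$

This has two consequences. First,

$$\sum_j\mathbb E\,b_j\ge\sum_j\theta_j\mathbb E\,b_j\ge\frac m8-\frac{6\epsilon m}\Delta=\frac m{16}.$$

Second, $\sum_j\mathbb E\,e_j\ge-51\epsilon m$, and hence $\sum_j\mathbb E|e_j|\le57\epsilon m$.

Put $\delta=2000\epsilon$. Let $\Psi_o(\theta)$ be the vector whose $j$-th coordinate is $e_j$ clipped to $[-\delta,\delta]$. This is a Lipschitz vector field with $\|\Psi_o\|_2\le\delta\sqrt m$. Its divergence is, almost everywhere,

$$\sigma_o(\theta)=\sum_jb_j\mathbf 1\{|e_j|<\delta\}\in[0,m].$$

By Markov's inequality, for every $\theta$,

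$$\mathbb E\,\sigma_o(\theta)\ge\frac m{16}-\frac{57m}{2000}\ge\frac m{32}.\tag{5}$$

**Consequences of replicability.** Fix the internal randomness $r$. There are finitely many possible samples, and hence finitely many outputs. Let $f_o(\theta)$ be the probability of output $o$.

In any unit direction, the derivative of the log-likelihood of the sample has second moment at most $16n/3$. Cauchy–Schwarz then gives $\|\nabla f_o\|_2\le3\sqrt n$. Let $\chi_r(\theta)=1-\sum_of_o(\theta)^2$ be the probability that two runs disagree. Then $\mathbb E_r\chi_r(\theta)\le\rho$ and $\max_of_o\ge1-\chi_r$.

Define $g_o=\min\{1,(4f_o-2)^+\}$. At each $\theta$, at most one $g_o$ is positive. Almost everywhere,

$$\sum_og_o\le1,\qquad\sum_o\|\nabla g_o\|_2\le48\sqrt n\,\chi_r,\qquad\sum_o(f_o-g_o)^+\le4\chi_r.\tag{6}$$

For the second bound, a nonzero gradient requires $1/2<f_o<3/4$, which forces $\chi_r\ge1/4$. The third bound is trivial if $\chi_r\ge1/4$. Otherwise the most likely output has $g_o=1$, and the others have total probability at most $\chi_r$.

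**Combining the bounds.** Let $\nu(\theta)=\prod_j4\cos^2(2\pi(\theta_j-1/2))$, the usual prior in the van Trees inequality. This is a probability density on $[1/4,3/4]^m$ that vanishes on the boundary. It satisfies

$$\int\|\nabla\nu\|_2\le\Big(\int\|\nabla\nu\|_2^2/\nu\Big)^{1/2}=4\pi\sqrt m .$$

By (5), (6) and integration by parts,

$$\frac m{32}-4\rho m\le\mathbb E_r\sum_o\int\nu g_o\sigma_o=-\mathbb E_r\sum_o\int\langle\Psi_o,\nabla(\nu g_o)\rangle\le\delta\sqrt m\,\big(48\rho\sqrt n+4\pi\sqrt m\big).$$

For a small enough $c$, this gives $m/64\le48\delta\rho\sqrt{mn}$. Hence $n=\Omega(m/(\epsilon^2\rho^2))$. $\square$

*Proof of Theorem 3(b).* As in [BBE⁺25], we reduce from the interior point problem. Let $\bar n=I(M)/\epsilon$, and assume $n\le\bar n$. Let $\mathcal X$ consist of $0$, $U$, and points $x_0<\dots<x_{M+1}$ in $[1,1+\epsilon]$.

Given a distribution $\mu$ on $[M]$, define two buyers. The first has value $x_0$ or $x_{M+1}$ with probability $1/2-4\epsilon$ each, and otherwise has value $x_z$ with $z\sim\mu$. The second has value zero.

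A competitive pair sells to the first buyer with probability $q\ge(1/2-\epsilon)/(1+\epsilon)\ge1/2-2\epsilon$. With Lemma 13, this shows that $|q-1/2|\le2\epsilon$ except with probability $3\epsilon$. In that case the price lies between $x_{\min\operatorname{supp}\mu}$ and $x_{\max\operatorname{supp}\mu}$, since any other price has $|q-1/2|\ge4\epsilon$. Rounding it to the nearest $x_z$ with $z\in[M]$ gives an interior point of $\mu$.

To simulate the sample, we draw the mixture coins from the internal randomness. If they call for more than $400\epsilon n$ samples from $\mu$, we return a fixed answer. This has probability at most $1/50$ by Markov's inequality.

Without this cutoff, each simulated run has the correct marginal distribution. It therefore differs from the most likely output for the pricing algorithm's seed with probability at most $\rho$. So two runs disagree with probability at most $2\rho$, even though they share the mixture coins. The cutoff affects both runs equally. For small $c$, we conclude that $I(M)\le400\epsilon n$. $\square$

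## 5 Replicable Heavy Hitter in Lists

Selecting from random lists by exponential weights and correlated sampling is due to Ghazi et al. [GKM21]; see also [BGH⁺23, Theorem 6.7]. We include a proof to obtain the parameters stated in Lemma 7.

*Proof of Lemma 7.* Set $\lambda=\frac52\ln(4K+1)$ and $\psi(x)=(e^{\lambda x}-e^{\lambda/2})^+$. Draw $T\ge\lambda^2$ lists, and let $\hat f(o)$ be the fraction that contain $o$. Use Lemma 5 to sample from the distribution $\hat P$ proportional to $\psi(\hat f(o))$. If all the weights vanish, let $\hat P$ be a fixed point mass.

**Correctness.** Call $o$ *heavy* if $f(o)\ge1/4$, and *light* otherwise. Since $\sum_of(o)\le K$, at most $4K$ elements are heavy. For light $o$, the Chernoff bound gives

$$\Pr[\hat f(o)>1/2]\le\big(4f(o)(1-f(o))\big)^{T/2}\le4f(o)(3/4)^{T/2-1}.$$

Let $E$ be the event that some heavy element has positive weight and no light element does. Applying Hoeffding's inequality to an element with $f(o)\ge0.9$, we get

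$$\Pr[\neg E]\le4K(3/4)^{T/2-1}+e^{-0.32T}.$$

On $E$, the output is heavy.

**Replicability.** Let $A=\sum_o\psi(f(o))$ and $P(o)=\psi(f(o))/A$. We have $A\ge\psi(0.9)=4Ke^{\lambda/2}$, and so

$$\sum_{o\text{ heavy}}e^{\lambda f(o)}\le A+4Ke^{\lambda/2}\le2A .$$

For $X=\hat f(o)-f(o)$, Hoeffding's lemma gives $\mathbb Ee^{2\lambda X}\le e^{\lambda^2/(2T)}$, and Jensen's inequality gives $\mathbb Ee^{\lambda X}\ge1$. Hence

$$\mathbb E|e^{\lambda X}-1|\le\big(e^{\lambda^2/(2T)}-1\big)^{1/2}\le\lambda/\sqrt T .$$

On $E$, the distance $\mathrm{TV}(\hat P,P)$ is at most $A^{-1}\sum_{o\text{ heavy}}|\psi(\hat f(o))-\psi(f(o))|$. Since $|\psi(x)-\psi(y)|\le|e^{\lambda x}-e^{\lambda y}|$, it follows that

$$\mathbb E\,\mathrm{TV}(\hat P,P)\le2\lambda/\sqrt T+\Pr[\neg E].$$

A suitable $T=O(\lambda^2/\rho^2+\log(1/\beta))$ makes this at most $\rho/4$ and also ensures $\Pr[\neg E]\le\beta$. $\square$

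## 6 Conclusion

We showed that the guarantee of replicable online pricing extends from one item to XOS combinatorial auctions. The ratio remains $1/2-\epsilon$, the domain enters only through its iterated logarithm, and the number of buyers does not enter at all. For price lotteries, our dependence on $m$, $\epsilon$ and $\rho$ is optimal up to logarithmic factors.

It remains open whether fixed prices can also be learned with a nearly linear dependence on $m$. Polynomial running time and unknown arrival orders are two further directions.

## A Further related work

### A.1 Replicability

Fixing one coordinate at a time is a known way to obtain $\log^*$ bounds for private geometric problems [BMNS19, KMST20, NTY25]. Those algorithms optimize quasi-concave objectives, whereas the imbalance has no such structure in general. We recover convexity by guessing the cell that contains the current point.

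Enumerating all behaviors on a sample and then selecting a candidate is the idea behind the agnostic-to-realizable reduction of [HKLM22], which [BGH⁺23] adapt to replicability. Karbasi et al. [KVYZ23] combine added noise with correlated sampling to answer many statistical queries. The argument in Section 3.4 is in the same spirit. General composition and success-boosting theorems appear in [BBE⁺26].

### A.2 Prophet inequalities from samples

Far fewer samples are needed without replicability. For fixed $\epsilon$ and a known arrival order, Rubinstein and Singla [RS26] obtain the ratio $1/2-\epsilon$ for XOS buyers with randomized posted prices and $O(\log\log m)$ samples. Cristi and Zhang [CZ26] obtain $1/2$ from one sample, using an allocation rule that observes the valuations. These guarantees hold in expectation over the sample. Theorem 3(a) shows that a replicable output that is competitive with high probability requires at least linearly many samples in $m$.

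## B Omitted proofs

*Proof of Lemma 2.* For each profile $\omega$, fix an optimal allocation $(O_i(\omega))_i$. For $j\in O_i(\omega)$, let $c_j(\omega)$ be the weight of $j$ in an additive function attaining $v_i(O_i(\omega))$ in the XOS representation of $v_i$. Set $c_j(\omega)=0$ for unallocated items. Let $w_j=\mathbb E\,c_j$, so that $\sum_jw_j=\mathrm{OPT}$.

The expected revenue is $\sum_jq_jp_j$. To bound the utility of buyer $i$, let $\omega^i$ consist of $v_i$ and fresh independent valuations for all other buyers. She could buy the remaining items $j\in O_i(\omega^i)$ with $c_j(\omega^i)>p_j$. This would give her utility at least the sum of $c_j(\omega^i)-p_j$ over those items.

Whether $j$ remains when she arrives is independent of $\omega^i$, and has probability at least $1-q_j$. Each $\omega^i$ is distributed as $\omega$. Summing over buyers and applying Jensen's inequality, the total expected utility is at least

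$$\sum_j(1-q_j)\,\mathbb E(c_j-p_j)^+\ge\sum_j(1-q_j)(w_j-p_j)^+ .$$

Adding the revenue proves the first claim. For the second, average over $\xi\sim\kappa$ and use $p_j+(w_j-p_j)^+\ge w_j$. $\square$

*Proof of Lemma 3.* Allow negative prices for this proof. For almost every $x\in\mathbb R^m$ there are no ties, so the vector $q(x)$ of sale probabilities is well defined. Let $q^\delta(x)$ be its average over the cube $x+[-\delta,\delta]^m$. This function is continuous.

An item with a negative price is always sold, and an item with a price above $x_{\max}$ is never sold. So $q^\delta_j(x)=1$ when $x_j=-\delta$, and $q^\delta_j(x)=0$ when $x_j=x_{\max}+\delta$. By the Poincaré–Miranda theorem, some $x^\delta\in[-\delta,x_{\max}+\delta]^m$ satisfies $q^\delta_j(x^\delta)=1/2$ for all $j$.

Let $p\in B$ be a limit point of $x^\delta$ as $\delta\to0$. Choose $\delta$ so that every $h\in\mathcal H$ with $h(p)\ne0$ has the sign of $h(p)$ throughout the cube around $x^\delta$. For almost every $x$ in this cube, $x-p$ is a rule, and every $h\in\mathcal H$ has the same sign at $x$ as at $(p,x-p)$. Let $\kappa$ be the distribution of $x-p$ for a uniform point $x$ of the cube. Then $q_j(p,\kappa)=1/2$ for all $j$. $\square$
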